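# Error Exponents from Exploding Gradients in the Local Identification of Off-White and Sparse Black Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a physical model augmented by a sparse black-box term can be identified from one output-feedback experiment of length $T$, with unknown but bounded output noise and with state and input constraints. The analysis is local: the noise is small, and all candidate models are close to a known nominal model. The nominal model has a stable, controllable and observable rest point, and satisfies invertibility, connectivity and irreducibility conditions.

Let $\lambda_+$ and $\lambda_-$ be the fastest rates at which the multi-step state gradient can grow and decay. If $\lambda_+<0$, the worst-case error never falls below a constant times the noise bound. If $\lambda_+>0$ and there is no process disturbance, the $n_\theta$ physical and $s$ active black-box parameters can be recovered with worst-case error
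$$
C\exp\Big(-\frac{(\Gamma-\varepsilon)T}{n_\theta+s}\Big),\qquad \Gamma=\frac{\lambda_+\lambda_-}{\lambda_++\lambda_-},
$$
where $\varepsilon\to0$ with the noise bound and the prior uncertainty. This requires that no two candidates differ by a change of state coordinates, even infinitesimally, and that nonzero coefficients have some positive lower bound. The admissible noise level depends neither on that bound nor on the dictionary. A converse, valid also for random noise, shows that the order $1/(n_\theta+s)$ is optimal in every state dimension. It also shows that the constant $\Gamma$ is optimal for systems with a single dominant mode, which include the scalar ones.

## 1 Introduction

### 1.1 Overview and motivations

Physical models are rarely complete. A common remedy is to add a black-box term and fit both parts over a long prediction horizon. Donati, Mammarella, Dabbene, Novara and Lagoa [1] develop this approach for an off-white model, meaning known equations with unknown parameters, combined with a sparse black term. They give conditions that keep the multi-step gradient from exploding. They bound the parameter error by terms proportional to the input noise, the output noise and the unmodeled residual. They also argue that recovering the black-box support improves the worst-case error.

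Their analysis takes the data record as given. It leaves open how accurate the parameters can be under the best experiment, and how much sparsity is then worth.

Earlier work on this question falls into two groups. The first studies the effect of the noise model. In set-membership identification of stable linear systems, the worst-case error cannot fall below the order of the noise bound, however long the experiment [2, 3]. The sparsity tests of [4, 5], on which [1] builds, need the residual to be small compared with a restricted singular value and with the smallest coefficient. Polynomial convergence rates are available under random disturbances [6], and exact recovery is available from noise-free data [7].

The second group studies sensitive dependence. It makes multi-step costs irregular [8] and can make least squares inconsistent [9], but it also carries information. Horbelt and Timmer [10] found exponential and power scaling laws for parameter estimates in autonomous systems with random observation noise. A number can be sent over a noisy channel with exponential accuracy by feedback [11], which amounts to stabilizing an unstable linear system [12]. Closest to our mechanism is the observation of Dawson, Grebogi, Sauer and Yorke [13] that alternating contraction and expansion obstructs the shadowing of approximate trajectories by true ones.

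We produce this obstruction deliberately, by feedback, and compute the rate at which it reveals the model. We are not aware of an earlier optimal error exponent for the worst-case identification of nonlinear control systems.

### 1.2 Setting and contributions

We consider partially observed systems with unknown initial state. The input may depend on past outputs, and the trajectory must stay in a safe set. All candidate models lie in a small $C^1$ neighborhood of a nominal model satisfying Assumption 1. Write $r=n_\theta+s$.

1. If the gradient decays exponentially along all safe trajectories, no experiment removes the noise floor (Theorem 1).
2. If it can grow exponentially, one experiment determines the system up to state coordinates, under small output noise and without process disturbance. No parameterization is needed (Theorem 2).
3. If the sparse class is also identifiable in the sense of Assumption 2, the support is recovered exactly and the error decays with exponent $(\Gamma-\varepsilon)/r$. A small process disturbance adds a term proportional to its size (Theorem 3).
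4. No experiment has an exponent above $(\Gamma^*+\varepsilon)/r$, even for i.i.d. noise. The constant $\Gamma^*$ depends only on the nominal model and the safe set, and equals $\Gamma$ for single-mode models (Theorem 4).

The proofs use several known ideas. Passing from norms to spectral radii follows Berger and Wang [14]. Replaying an input to expose instability resembles the auxiliary-system test [15]. Obtaining a coordinate change from closed loops is in the spirit of Livšic [16] and of classical realization theory. The cube counting in the converse goes back to Ruelle's inequality [17] and to data-rate theorems [18].

### 1.3 Paper organization

Section 2 formulates the problem. Section 3 defines the growth rates and describes the experiment. Sections 4 and 5 state the results, Section 6 gives two examples, and Section 7 concludes. The proofs are in the Appendix.

### 1.4 Notation

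The Euclidean and spectral norms are both written $\|\cdot\|$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\log^\pm t\doteq\max(\pm\log t,0)$. A *word* $w$ is a finite input sequence, $|w|$ is its length, and $ww'$ is $w$ followed by $w'$. For a state update map $F$, the state reached from $x$ under $w$ is $F^w(x)$. Positive constants $c,C$ may change from line to line and never depend on $T$.

## 2 System identification framework

### 2.1 Off-white and sparse black model

Consider the system
$$
x_{k+1}=F_\vartheta(x_k,u_k)+d_k,\qquad z_k=h(x_k)+\eta_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $\vartheta=(\theta,\omega)\in\mathbb R^{n_\theta}\times\mathbb R^m$, and
$$
F_\vartheta(x,u)=f(x,u;\theta)+\sum_{j=1}^m\omega_j\varphi_j(x,u).
$$
The physical model $f$, the dictionary functions $\varphi_j$ and the output map $h$ are known and continuously differentiable. The output noise and the disturbance are arbitrary sequences with $\|\eta_k\|\le\mu$ and $\|d_k\|\le\bar d$. The disturbance accounts for input noise and for dynamics that the dictionary misses.

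The parameter lies in a known compact set $\Theta$. Every $(\theta,\omega)\in\Theta$ has at most $s$ nonzero coefficients $\omega_j$, each of magnitude at least some $\omega_{\min}>0$. We put $r\doteq n_\theta+s\ge1$.

Let $\mathcal X$ and $\mathcal U$ be compact sets of safe states and inputs. Norms of maps are taken on a fixed compact convex neighborhood of $\mathcal X\times\mathcal U$. We are given a nominal $C^1$ map $F_\circ$ with an equilibrium $(x_\circ,u_\circ)$ in the interior of $\mathcal X\times\mathcal U$. Set
$$
\mathcal B_\delta\doteq\{F:\|F-F_\circ\|_{C^1}\le\delta\}.
$$
We say that the *prior radius* is $\delta>0$ if $F_\vartheta\in\mathcal B_\delta$ for all $\vartheta\in\Theta$ and the initial state is only known to satisfy $\|x_0-x_\circ\|\le\delta$.

### 2.2 Safe experiments

A trajectory is *safe* if its states lie in $\mathcal X$ and its inputs in $\mathcal U$. It is *interior* if they lie in the interiors of these sets.

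An *experiment* chooses $u_k$ as a Borel function of $z_0,\dots,z_k$. It is safe if it produces a safe trajectory for every admissible parameter, initial state, noise and disturbance. A parameter in $\Theta$ is *compatible* with an input-output record if it can produce that record for some admissible initial state, noise and disturbance. For $\bar d=0$, this means that its multi-step simulation from some admissible initial state stays within $\mu$ of the measurements.

**Problem 1 (optimal multi-step identification).** Determine the behavior, for large $T$, of
$$
R_T\doteq\inf\ \sup\ \|\widehat\vartheta-\vartheta\|.
$$
The infimum is over safe experiments of length $T$ and Borel estimators $\widehat\vartheta(z_0,\dots,z_T)$. The supremum is over admissible parameters, initial states, noises and disturbances.

## 3 Gradient dynamics and experiment design

### 3.1 Growth rates of the gradient

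As shown in [1], the gradient of a multi-step cost is generated by a linear time-varying system whose transition matrices are products of the Jacobians $\partial_xF$. Let $\mathcal J_N$ be the set of matrices $\partial x_N/\partial x_0$ along safe nominal trajectories of length $N$.

**Definition 1 (growth rates).** Set
$$
\lambda_\pm\doteq\limsup_{N\to\infty}\frac1N\max_{\Phi\in\mathcal J_N}\big(\pm\log\|\Phi\|\big),\qquad
\lambda_\Sigma\doteq\limsup_{N\to\infty}\frac1N\max_{\Phi\in\mathcal J_N}\sum_{i=1}^n\log^+\sigma_i(\Phi).
$$
Let $\Gamma\doteq\lambda_+\lambda_-/(\lambda_++\lambda_-)$ if $\lambda_+>0$, and $\Gamma\doteq0$ otherwise.

A *loop* is a word $w$, possibly empty, whose nominal trajectory from $x_\circ$ is interior and ends at $x_\circ$. Its Jacobian is $M_w\doteq\partial_xF_\circ^w(x_\circ)$.

**Assumption 1 (nominal model).**

i) *(rest point)* The linearization of $(F_\circ,h)$ at $(x_\circ,u_\circ)$ is Schur stable, controllable and observable.

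ii) *(invertibility)* The matrix $\partial_xF_\circ$ is invertible on $\mathcal X\times\mathcal U$.

iii) *(connectivity)* For some $\ell$, any two interior points of $\mathcal X$ are joined by an interior nominal trajectory of at most $\ell$ steps. Every finite safe nominal trajectory is a limit of interior ones.

iv) *(irreducibility)* The loop Jacobians have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

Item iv) is automatic for $n=1$. Under Assumption 1 we have $0<\lambda_-<\infty$ and $\lambda_\Sigma\le n\max(\lambda_+,0)$.

**Definition 2 (single-mode model).** The nominal model is *single-mode* if there is a closed, convex, pointed cone $\mathcal K$ with nonempty interior such that, at each point of $\mathcal X\times\mathcal U$:

- $\partial_xF_\circ$ maps $\mathcal K\setminus\{0\}$ into $\operatorname{int}\mathcal K$ or into $-\operatorname{int}\mathcal K$;
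- if $n\ge2$, then $\sigma_1(\partial_xF_\circ)\,\sigma_2(\partial_xF_\circ)<1$.

We put $\Gamma^*\doteq\Gamma$ for single-mode models and $\Gamma^*\doteq\lambda_\Sigma$ otherwise.

The cone condition is a form of strict differential positivity [19]. Every scalar model satisfying Assumption 1 is single-mode, with $\mathcal K=[0,\infty)$.

### 3.2 Systems identifiability

Bounded noise can imitate a small change of state coordinates, so no experiment can detect one. The identifiability condition must take this into account. Fix compact sets $\Omega\subset\operatorname{int}\mathcal X$ and $\mathcal U_0\subset\operatorname{int}\mathcal U$.

**Definition 3 (conjugate models).** A map $F'$ is *conjugate* to $F$ if there is a continuous injective $\Psi:\Omega\to\mathbb R^n$ such that
$$
\Psi(F(x,u))=F'(\Psi(x),u)\quad\text{whenever } x\in\Omega,\ u\in\mathcal U_0,\ F(x,u)\in\Omega. \tag{2}
$$

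**Assumption 2 (identifiability).** For every $\vartheta=(\theta,\omega)\in\Theta$:

i) No other parameter in $\Theta$ gives a model conjugate to $F_\vartheta$.

ii) Let $v$ be a parameter direction whose black-box part is supported in $\operatorname{supp}(\omega)$. If some $\xi:\Omega\to\mathbb R^n$ satisfies
$$
\partial_\vartheta F_\vartheta(x,u)\,v=\xi(F_\vartheta(x,u))-\partial_xF_\vartheta(x,u)\,\xi(x) \tag{3}
$$
whenever $x\in\Omega$, $u\in\mathcal U_0$ and $F_\vartheta(x,u)\in\Omega$, then $v=0$.

Equation (3) is the linearization of (2). Both conditions are qualitative and place no bound on the coherence of the dictionary.

### 3.3 The proposed approach

An expanding trajectory amplifies a parameter error. It equally amplifies the unknown state error, so the state error must be erased first. Reducing it to $e^{-H}$ takes about $H/\lambda_-$ steps. Amplifying a deviation of size $e^{-H}$ up to the noise level then takes about $H/\lambda_+$ steps. Such a probe measures one combination of the parameters, and $r$ probes measure them all. This suggests $T\approx rH/\Gamma$.

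**Algorithm 1 (identification experiment).**

1. Run a number of record-and-replay tests (Appendix C) that does not depend on $T$. Select a reference $\bar\vartheta$ close to all compatible parameters.
2. For $i=1,\dots,r$:
   - repeat a contracting loop for about $H/\lambda_-$ steps;
   - apply a probing loop $b_i$ of bounded length, computed from $F_{\bar\vartheta}$;
   - follow an expanding loop under output feedback for about $H/\lambda_+$ steps.
3. Return any compatible parameter, for instance the lexicographically smallest.

## 4 Theoretical properties

### 4.1 Non-exploding gradient

The first result is the nonlinear form of the classical noise floor.

**Theorem 1 (noise floor).** *Let $\lambda_+<0$. There is $\delta_0>0$ such that, if $\delta,\mu\le\delta_0$ and $\Theta$ contains a nondegenerate segment, then $R_T\ge c\mu$ for all $T$. The constant $c>0$ is independent of $T$ and $\mu$. If $\theta$ varies along the segment, such a bound also holds for the error in $\theta$ alone.*

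The proof is in Appendix A.

### 4.2 Exploding gradient

The next result involves no dictionary. In (1), $F_\vartheta$ is replaced by an arbitrary map in $\mathcal B_\delta$.

**Theorem 2 (identification up to coordinates).** *Let Assumption 1 hold and $\lambda_+>0$. There are $\delta_0>0$ and an experiment of infinite length with the following properties for $\delta,\mu\le\delta_0$ and $\bar d=0$. The experiment is safe for every $F\in\mathcal B_\delta$. Any two maps in $\mathcal B_\delta$ that can produce the same record are conjugate.*

The proof is in Appendix C. This theorem is what makes the noise level in the next section independent of the dictionary.

## 5 Sparsity recovery and error exponent

### 5.1 Estimation error bound

**Theorem 3 (exponential recovery).** *Let Assumption 1 hold, $\lambda_+>0$ and $0<\varepsilon<\Gamma$. There is $\delta_0>0$, depending only on $F_\circ,h,\mathcal X,\mathcal U,\Omega,\mathcal U_0$, the rest point and $\varepsilon$, with the following property.*

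*For every dictionary and every class $\Theta$ satisfying Assumption 2 with prior radius $\delta\le\delta_0$, there are $C$, $T_0$ and $\bar d_0>0$ such that, for all $\mu\le\delta_0$, $\bar d\le\bar d_0$ and $T\ge T_0$, some safe experiment of length $T$ ensures*
$$
\operatorname{supp}(\widehat\omega)=\operatorname{supp}(\omega),\qquad
\|\widehat\vartheta-\vartheta\|\le C\Big(e^{-(\Gamma-\varepsilon)T/r}+\bar d\Big) \tag{4}
$$
*for every compatible $\widehat\vartheta=(\widehat\theta,\widehat\omega)$.*

The proof is in Appendix D.

**Remark 1 (sources of error).** In the bound of [1, Theorem 2], output noise, input noise and unmodeled residual enter in the same way. In (4) the effect of the output noise vanishes exponentially, although the noise persists. The other two sources remain through $\bar d$. That term is unavoidable when $\Theta$ contains a segment, because two models with $\|F-F'\|_{C^0}\le\bar d$ can produce identical states.

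**Remark 2 (constants).** The constants $C$, $T_0$ and $\bar d_0$ depend on the dictionary and on $\Theta$. They come from compactness arguments and may be very unfavorable. We make no claim about the cost of computing a compatible parameter.

### 5.2 Optimality of the exponent

The converse does not rely on the noise being adversarial.

**Theorem 4 (converse).** *Let Assumption 1 hold and $\varepsilon>0$. There is $\delta_0>0$, independent of the dictionary and of $\Theta$, with the following property.*

*Let $0<\delta\le\delta_0$, $\mu>0$ and $\bar d=0$, and let $\Theta$ contain an $r$-dimensional ball. Draw $\vartheta$ uniformly from this ball and $x_0$ uniformly from its admissible ball. Draw the $\eta_k$ i.i.d. from a bounded, almost everywhere continuous density supported in $\{\|\eta\|\le\mu\}$. All draws are independent. Then there is $C$ such that every safe experiment of length $T$ and every estimator satisfy*
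$$
\Pr\{\|\widehat\vartheta-\vartheta\|\le\varrho\}\le C\varrho^{\,r}e^{(\Gamma^*+\varepsilon)T}\qquad\text{for all }\varrho>0. \tag{5}
$$
*In particular, $R_T\ge c\,e^{-(\Gamma^*+\varepsilon)T/r}$.*

The proof is in Appendix E. Theorems 3 and 4 together give the main result.

**Corollary 1 (optimal error exponent).** *Let Assumption 1 hold, $\lambda_+>0$ and $0<\varepsilon<\Gamma$. There is $\delta_0>0$, independent of the dictionary and of $\Theta$, with the following property. If $0<\delta,\mu\le\delta_0$, $\bar d=0$, and $\Theta$ satisfies Assumption 2 and contains an $r$-dimensional ball, then*
$$
\frac{\Gamma-\varepsilon}{n_\theta+s}\le\liminf_{T\to\infty}\frac{-\log R_T}{T}\le\limsup_{T\to\infty}\frac{-\log R_T}{T}\le\frac{\Gamma^*+\varepsilon}{n_\theta+s}.
$$
*For single-mode models $\Gamma^*=\Gamma$. The optimal exponent then tends to*
$$
\frac{1}{n_\theta+s}\cdot\frac{\lambda_+\lambda_-}{\lambda_++\lambda_-}
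$$
*as the noise bound and the prior radius tend to zero.*

**Remark 3 (value of sparsity).** Suppose that all $m$ coefficients are free and Assumption 2 holds for the larger class. Counting them as physical parameters, Corollary 1 applies with $r=n_\theta+m$. For single-mode models, sparsity therefore multiplies the limiting exponent by $(n_\theta+m)/(n_\theta+s)$. Knowing the support in advance gives no further gain.

## 6 Examples

### 6.1 Logistic map

The logistic map illustrates exploding gradients in [1]. We add an input and a dictionary:
$$
x_{k+1}=g_\vartheta(x_k)+u_k,\qquad g_\vartheta(x)=\theta x(1-x)+\sum_{j=1}^m\omega_j\sin(jx),\qquad z_k=x_k+\eta_k.
$$
Let $\theta\in[3,4]$, with nominal values $\theta=3.5$ and $\omega=0$. Take $\mathcal X=[0.6,0.9]$, $\mathcal U=[-2,2]$, $\mathcal U_0=[-1.5,1.5]$ and $x_\circ=0.62$. Let $\Omega$ be any nondegenerate compact interval in the interior of $\mathcal X$.

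Every sequence in $\mathcal X$ is a safe trajectory, and the magnitude of the nominal slope ranges over $[0.7,2.8]$. Hence Assumption 1 holds, with
$$
\lambda_+=\log2.8,\qquad\lambda_-=-\log0.7,\qquad\Gamma\approx0.265.
$$

To check Assumption 2, vary $u$ in (2). This gives $\Psi(x)=x+c$, so $g_{\vartheta'}(x+c)=g_\vartheta(x)+c$. By analyticity this holds on all of $\mathbb R$. Comparing quadratic and linear growth gives $\theta'=\theta$ and $c=0$, and then $\omega'=\omega$. In (3), varying $u$ shows that $\xi$ is constant, and the same comparison gives $v=0$.

Thus one positive noise level and one prior radius allow exact support recovery for every $m$, $s$ and $\omega_{\min}$. This holds even though the dictionary is highly coherent on $\mathcal X$. The limiting optimal exponent is approximately $0.265/(1+s)$.

### 6.2 A second-order population model

Consider $y_{k+1}=g_\vartheta(y_k)+0.3\,y_{k-1}+u_k$, with state $(y_k,y_{k-1})\in[0.1,0.45]^2$ and measured output $y_k$. Keep the same parameters and input sets, take the rest value $0.43$, and let $\Omega=I^2$ for a nondegenerate compact interval $I\subset(0.1,0.45)$. The nominal Jacobians are
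$$
J(a)=\begin{pmatrix}a&0.3\\1&0\end{pmatrix},\qquad a\in[0.35,2.8].
$$

Items i)–iii) of Assumption 1 are immediate. The loop Jacobians include $A=J(0.49)$ and $AJ(a)A$ for interior values of $a$. A common invariant line would be invariant under $J(a)-A$, and so would be a coordinate axis. Neither axis is invariant under $A$, so iv) holds.

The cone $\{e:0.35\,e_2\le e_1\le4e_2\}$ is mapped strictly into itself, and $|\det J(a)|=0.3$. The model is therefore single-mode. Since $J(a)$ is nonnegative and increasing in $a$, the growth rates are attained at the endpoints:
$$
\lambda_+\approx1.066,\qquad \lambda_-=\log(4/3),\qquad\Gamma\approx0.227.
$$

The second components of (2) and (3) force $\Psi$ and $\xi$ to have the form $(\psi(y_k),\psi(y_{k-1}))$. Assumption 2 then follows as in Section 6.1.

## 7 Conclusions and future works

Near a nominal model satisfying our assumptions, the growth of the multi-step gradient decides what bounded output noise can hide. Uniform decay leaves an error of at least the order of the noise. Exponential growth, alternated with decay under feedback, gives exponential accuracy with an exponent inversely proportional to the number of active parameters.

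Three questions remain open. The exact constant is not determined outside the single-mode class. The converse concerns $(\theta,\omega)$ jointly, and $\theta$ alone might be learned faster. Finally, the length and computational cost of the first stage should be bounded in terms of the dictionary.

## Appendix A. Differences of trajectories and proof of Theorem 1

Let $x_k$ and $x_k'$ be trajectories of $F$ and $F'$ with the same inputs and with disturbances bounded by $\bar d$. Their difference $e_k=x_k-x'_k$ satisfies
$$
e_{k+1}=J_ke_k+g_k,\qquad J_k=\int_0^1\partial_xF(x_k'+\tau e_k,u_k)\,d\tau,\qquad\|g_k\|\le\|F-F'\|_{C^0}+2\bar d. \tag{A.1}
$$
We call $J_k$ a *mean Jacobian*. Suppose that both trajectories stay near a nominal trajectory of bounded length with Jacobian $M$. Iterating (A.1) gives
$$
e_{\rm end}=M'e_{\rm start}+g,\qquad\|g\|\le C(\|F-F'\|_{C^0}+\bar d). \tag{A.2}
$$
Here $M'\to M$ as $\delta$ and the distance to the nominal trajectory tend to zero.

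*Proof of Theorem 1.* Choose $L$ such that $\|\Phi\|\le1/4$ on $\mathcal J_L$. As $\delta\to0$, safe trajectories of length $L$ of maps in $\mathcal B_\delta$ accumulate only at safe nominal trajectories. Hence there is $\kappa>0$ such that, for small $\delta$, a product of $L$ mean Jacobians taken within $\kappa$ of such a trajectory has norm at most $1/2$.

Run a safe experiment on $F_\vartheta$ from $x_\circ$, without noise or disturbance. Feed the same inputs to $F_{\vartheta'}$ from $x_\circ$. Induction over blocks of length $L$ in (A.1) gives
$$
\|e_k\|\le C\|F_\vartheta-F_{\vartheta'}\|_{C^0}\le2C\delta\le\kappa
$$
for all $k$, if $\delta$ is small. The outputs thus differ by at most $C\|\vartheta-\vartheta'\|$.

Choose $\vartheta,\vartheta'$ on the segment at distance $2c\mu$, with $c$ small. Both are compatible with the record, so any estimator errs by at least $c\mu$ on one of them. The same pair proves the statement about $\theta$. ∎

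## Appendix B. Loops and routines

In Appendices B–D, Assumption 1 holds, $\lambda_+>0$, and $0<\varepsilon'<\min(\lambda_+,\lambda_-)$ is fixed. A *rest step* is a step at $(x_\circ,u_\circ)$.

**Lemma 1 (steering).** *Let $w$ drive the nominal model from $x$ to $y$ along an interior trajectory containing $n$ consecutive rest steps. If $(F,x',y')$ is close enough to $(F_\circ,x,y)$, then $F^{w'}(x')=y'$ for some $w'$ in any prescribed neighborhood of $w$.*

*Proof.* By controllability and invertibility, $w'\mapsto F_\circ^{w'}(x)$ has a surjective derivative at $w$. The claim follows from the local surjection theorem, which is stable under $C^1$-small perturbations. ∎

**Lemma 2 (special loops).** *There are loops $w_-,w_+,t_1,\dots,t_{i_0}$, each beginning with $2n$ rest steps, complementary projections $P\ne0$ and $Q$, and a norm satisfying $\|e\|_*=\max(\|Pe\|_*,\|Qe\|_*)$, such that:*

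*(a) $\|M_{w_-}\|<\alpha_-\doteq e^{-(\lambda_--\varepsilon')|w_-|}$.*

*(b) $M\doteq M_{w_+}$ commutes with $P$, and*
$$
\|MPe\|_*\ge\alpha\|Pe\|_*,\qquad\|MQe\|_*\le\beta\|Qe\|_*,
$$
*where $\alpha>\beta>1$ and $\alpha>\alpha_+\doteq e^{(\lambda_+-\varepsilon')|w_+|}$.*

*(c) For some $c_0>0$, every $e$ satisfies $\|PM_{t_i}e\|_*\ge\|QM_{t_i}e\|_*+c_0\|e\|$ for at least one $i$.*

*Proof.* By connectivity, a safe trajectory can be approximated by an interior one. The latter can be closed into a loop beginning with $2n$ rest steps, using at most $2\ell+2n$ extra steps. By invertibility, the logarithm of the norm of the Jacobian changes by a bounded amount. So there are arbitrarily long such loops with $|w|^{-1}\log\|M_w\|$ tending to $-\lambda_-$, and others for which it tends to $\lambda_+$. This gives (a).

The span $\mathcal A$ of the loop Jacobians is an algebra with identity that acts irreducibly. By Wedderburn's theorem it is simple. The set
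$$
\{Y\in\mathcal A:\operatorname{tr}(ZY)=0\text{ for all }Z\in\mathcal A\}
$$
is a two-sided ideal that does not contain $I$, so it is zero. Take finitely many loops $w_i$ whose Jacobians span $\mathcal A$. Then $\max_i|\operatorname{tr}(M_{w_i}Y)|\ge c\|Y\|$ on $\mathcal A$.

Thus, for every loop $w$, some $M_{ww_i}$ has spectral radius at least $c\|M_w\|/n$. Choosing $w$ long and nearly extremal gives a loop $w_+$ whose Jacobian has spectral radius greater than $\alpha_+$. Let $P$ be the spectral projection for its eigenvalues of largest modulus. Adapted norms on the ranges of $P$ and $Q$ give (b).

The subspace $\{y:PM_wy=0\text{ for all loops }w\}$ is invariant and proper, hence zero. Rest steps have an invertible Jacobian. So for each $e\ne0$, some loop $w$ beginning with $2n$ rest steps has $PM_we\ne0$. Appending enough copies of $w_+$ makes the $P$ component strictly larger than the $Q$ component. Compactness of the unit sphere gives (c). ∎

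**Lemma 3 (robust growth).** *There is $K$ with the following property. Suppose that $e_{j+1}=M_je_j+g_j$, with $\|M_j-M\|_*\le1/K$ and $\|g_j\|_*\le g$. If $\|Pe_0\|_*\ge\max(\|Qe_0\|_*,Kg)$, then $\|Pe_j\|_*\ge\alpha_+^j\|Pe_0\|_*$ for all $j$.*

*Proof.* Choose $K$ with $\alpha-2/K\ge\max(\alpha_+,\beta+2/K)$. If $e_j$ satisfies the hypothesis made on $e_0$, then $\|e_{j+1}-Me_j\|_*\le(2/K)\|Pe_j\|_*$. Hence
$$
\|Pe_{j+1}\|_*\ge(\alpha-2/K)\|Pe_j\|_*,\qquad\|Qe_{j+1}\|_*\le(\beta+2/K)\|Pe_j\|_*.
$$
So $e_{j+1}$ also satisfies the hypothesis, and induction applies. ∎

**Small parameter.** We set $\delta_0=\kappa^2$ and assume $\delta,\mu,\bar d\le\kappa^2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to0$ and are uniform over $\mathcal B_{\kappa^2}$, the noises and the disturbances. They never involve the dictionary. We fix $\kappa$ small enough for the finitely many estimates below.

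The experiment uses three routines.

*Reset.* Hold $u=u_\circ$. Near $x_\circ$, the map $F(\cdot,u_\circ)$ is a uniform contraction in an adapted norm, with fixed point $x_F=x_\circ+O(\kappa^2)$. A state within $O(\kappa)$ of $x_\circ$ remains so. For any $\nu>0$, a fixed number of steps brings it within $\nu+O(\bar d)$ of $x_F$.

*Feedback cycle.* This lasts $|w_+|$ steps. Let the starting state be $x_\circ+y$ with $y=O(\kappa)$.

1. Apply $u_\circ$ for $n$ steps. A left inverse of the observability matrix, applied to the output deviations from $h(x_\circ)$, gives an estimate $\widehat y=y+o(\kappa)$.
2. For the next $n$ steps, add to $u_\circ$ the correction, linear in $\widehat y$, that would bring the linearized state to zero if $\widehat y=y$.
3. Apply the remaining inputs of $w_+$.

If $\|y\|\le\kappa$, states and inputs stay within $O(\kappa)$ of the nominal loop, and the final state is $x_\circ+o(\kappa)$. Feedback cycles can therefore be repeated safely, each starting within $\kappa$ of $x_\circ$.

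*Replayed cycle.* Apply the inputs recorded in an earlier feedback cycle. The first $n$ of them equal $u_\circ$, so $\widehat y$ can again be computed. If $\|\widehat y\|>3\kappa$, *abort* and hold $u_\circ$ for the rest of the scheduled replay.

A cycle with $\|y\|\le2\kappa$ is not aborted. A cycle that is not aborted has $\|y\|\le4\kappa$. It then stays within $C_1\kappa$ of the nominal loop, for a fixed $C_1$, so the estimate $\widehat y=y+o(\kappa)$ is valid in the next cycle as well. Hence a replay that starts within $\kappa$ of $x_\circ$ is safe.

## Appendix C. Proof of Theorem 2

**Step 1: test words.** Say that a safe trajectory has margin $\varsigma$ if its states and inputs are at distance at least $\varsigma$ from the boundaries of $\mathcal X$ and $\mathcal U$.

Connectivity, Lemma 1 and compactness of $\Omega$ give $\varsigma>0$ with the following property for small $\kappa$. For every $F\in\mathcal B_{\kappa^2}$ and $x\in\Omega$, there are words $p,q$ of length at most $\ell+n$ such that
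$$
F^p(x_F)=x,\qquad F^q(x)=x_F, \tag{C.1}
$$
and both trajectories have margin $2\varsigma$. Decrease $\varsigma$ so that $\Omega$ and $\mathcal U_0$ are also at distance at least $2\varsigma$ from the boundaries.

Let $\mathcal W$ be the compact set of words of length at most $2(\ell+n)+1$ whose nominal trajectory from $x_\circ$ has margin $\varsigma$ and ends within $\kappa^{3/2}$ of $x_\circ$. For $w,w'\in\mathcal W$, define
$$
D_F(w,w')\doteq F^w(x_F)-F^{w'}(x_F).
$$

**Step 2: record and replay.** Let $L_1\ge\max(2,\alpha_+)$ bound the Lipschitz constant of the state map over one cycle with fixed inputs. Put $\nu_N\doteq\kappa^2L_1^{-N}$, and suppose $\bar d\le\nu_N$. The test $(w,w',i,N)$ has two runs:

- reset with $\nu=\nu_N$, apply $wt_i$, and perform $N$ feedback cycles;
- reset with $\nu=\nu_N$, apply $w't_i$, and replay those $N$ cycles.

The cycles start within $O(\kappa^{3/2})$ of $x_\circ$, so the test is safe. It *passes* if no cycle is aborted. After $w$ and $w'$, the two runs differ by $D_F(w,w')+O(\nu_N)$. The constants in what follows do not depend on $N$.

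Suppose first that $D_F(w,w')=O(\nu_N)$. At the start of each cycle, the runs differ by $O(L_1^N\nu_N)=O(\kappa^2)$. Every replayed cycle then starts within $2\kappa$ of $x_\circ$, so the test passes for every $i$.

Conversely, suppose that the test passes for every $i$. Write $D=D_F(w,w')$, and choose $i$ by applying Lemma 2(c) to $D$. By (A.2), the difference at the start of the cycles is
$$
e_0=(M_{t_i}+o(1))D+O(\nu_N).
$$
Each cycle acts on the difference by a matrix $M+o(1)$, with forcing $O(\nu_N)$. So either $D=O(\nu_N)$, or Lemma 3 applies with $\|Pe_0\|_*\ge c_0\|D\|/2$. The final difference is $O(\kappa)$. In both cases, $\|D\|\le C\alpha_+^{-N}$.

**Step 3: the experiment.** Round $N$ performs the tests for all $i$ and all pairs in a finite $\nu_N$-net of $\mathcal W$. The experiment performs rounds $1,2,\dots$ in order.

Whether a test passes is determined by the record, and $D_F$ is uniformly Lipschitz in the words. Hence, if $F$ and $F'$ can produce the same record through round $N$ with $\bar d\le\nu_N$, then for all $w,w'\in\mathcal W$,
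$$
\|D_F(w,w')\|\le\nu_N\ \Longrightarrow\ \|D_{F'}(w,w')\|\le C\alpha_+^{-N}. \tag{C.2}
$$
The same holds with $F$ and $F'$ exchanged. If they can produce the same infinite record, it follows that
$$
D_F(w,w')=0\iff D_{F'}(w,w')=0\qquad\text{for all }w,w'\in\mathcal W. \tag{C.3}
$$

**Step 4: (C.3) implies conjugacy.** Let $\mathcal P$ be the compact set of words of length at most $\ell+n+1$ whose $F$-trajectory from $x_F$ has margin $2\varsigma$ and ends in $\Omega$. For $p\in\mathcal P$, put
$$
x(p)=F^p(x_F),\qquad y(p)=(F')^p(x_{F'})=x(p)+O(\kappa^2).
$$

We claim that $x(p)=x(\tilde p)$ if and only if $y(p)=y(\tilde p)$. If either equality holds, all four points lie in a ball of radius $O(\kappa^2)$ about $x(p)$. Let $q$ be a return word for $x(p)$ as in (C.1). Then $pq$ and $\tilde pq$ belong to $\mathcal W$. On that ball, the Jacobians of $F^q$ and $(F')^q$ are within $o(1)$ of one uniformly invertible matrix, so both maps are injective there. Therefore
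$$
x(p)=x(\tilde p)\iff D_F(pq,\tilde pq)=0\iff D_{F'}(pq,\tilde pq)=0\iff y(p)=y(\tilde p).
$$

Thus $\Psi(x(p))\doteq y(p)$ defines an injective map on $\Omega$. Its graph is compact, so it is continuous. For $x$ and $u$ as in (2), take $p$ from (C.1). Then $pu\in\mathcal P$, and
$$
\Psi(F(x,u))=y(pu)=F'(\Psi(x),u).\qquad\blacksquare
$$

## Appendix D. Proof of Theorem 3

Choose $\varepsilon'$ so that
$$
\frac1{\lambda_+-\varepsilon'}+\frac1{\lambda_--\varepsilon'}\le\frac1{\Gamma-\varepsilon}. \tag{D.1}
$$
It suffices to treat $\delta=\mu=\kappa^2$. In this appendix the constants $c,C$ may depend on the dictionary and on $\Theta$. The conditions on $\kappa$ do not.

**Step 1: localization.** We show that for every $\rho>0$ there is $N$ with the following property: any two parameters compatible with the same record of rounds $1,\dots,N$, for $\bar d=\nu_N$, are within $\rho$ of each other.

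Otherwise there are such pairs $(\vartheta_N,\vartheta_N')$ at distance at least $\rho$. Along a subsequence they converge to a pair $(\vartheta,\vartheta')$ of distinct points of $\Theta$.

Suppose $D_{F_\vartheta}(w,w')=0$, and fix $j$. For large $N$ in the subsequence, $\|D_{F_{\vartheta_N}}(w,w')\|\le\nu_j$. Applying (C.2) to round $j$ and passing to the limit gives $\|D_{F_{\vartheta'}}(w,w')\|\le C\alpha_+^{-j}$. Since $j$ is arbitrary, this difference vanishes. By symmetry, (C.3) holds. Step 4 of Appendix C then contradicts Assumption 2 i).

**Step 2: loops of a reference model.** Fix $\bar\vartheta=(\bar\theta,\bar\omega)\in\Theta$, and write $\bar F=F_{\bar\vartheta}$ and $\bar x=x_{\bar F}$. Let $V$ be the space of directions whose black-box part is supported in $\operatorname{supp}(\bar\omega)$. Then $\dim V\le r$. Points of $\Theta$ at distance less than $\omega_{\min}$ from $\bar\vartheta$ have the same support, and so lie in $\bar\vartheta+V$.

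An *$\bar F$-loop* is a word whose $\bar F$-trajectory from $\bar x$ is interior and returns to $\bar x$. Denote its Jacobian by $\bar M_w$. By Lemma 1 there are $\bar F$-loops $\bar w_\pm$ and $\bar t_i$ within $o(1)$ of $w_\pm$ and $t_i$.

Fix $\beta<\beta'<\alpha'<\alpha$. For small $\kappa$, every eigenvalue of $\bar M_{\bar w_+}$ has modulus above $\alpha'$ or below $\beta'$. The spectral projection $\bar P$ for the first group equals $P+o(1)$. Together with Lemma 2(c), this gives
$$
\|Qe\|_*\le\tfrac14\|Pe\|_*\ \text{ on the range of }\bar P,\qquad
\max_i\|\bar P\bar M_{\bar t_i}e\|>0\ \text{ for }e\ne0. \tag{D.2}
$$

For every $F\in\mathcal B_{\kappa^2}$, the map $F^{\bar w_-}$ has Lipschitz constant at most $\alpha_-$ on the ball $\{\|x-x_\circ\|\le\kappa\}$. It moves $\bar x$ by $O(\kappa^2)$. It therefore maps this ball into itself along safe trajectories, also in the presence of disturbances. This is the last condition on $\kappa$.

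Let $y(\vartheta)$ be the fixed point of $F_\vartheta^{\bar w_-}$ in that ball. By the implicit function theorem it extends to a $C^1$ function near $\bar\vartheta$, with $y(\bar\vartheta)=\bar x$. Let $S$ be its derivative at $\bar\vartheta$, restricted to $V$.

**Step 3: loops excite every parameter direction.** For an $\bar F$-loop $w$, define a linear map on $\mathbb R^n\times V$ by
$$
\mathbf M_w(e,v)\doteq(\bar M_we+\Lambda_wv,\ v),\qquad
\Lambda_w\doteq\partial_\vartheta F_\vartheta^w(\bar x)\big|_{\vartheta=\bar\vartheta}.
$$
The chain rule gives $\mathbf M_{ww'}=\mathbf M_{w'}\mathbf M_w$.

Let $\Pi$ be the spectral projection of $\mathbf M_{\bar w_+}$ for the eigenvalues of modulus above $\alpha'$. Its range is $(\operatorname{range}\bar P)\times\{0\}$, and $\Pi(e,0)=(\bar Pe,0)$. Consider the subspace
$$
\mathcal N\doteq\{(e,v):\Pi\,\mathbf M_w(e,v)=0\text{ for every }\bar F\text{-loop }w\}.
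$$
It is invariant under every $\mathbf M_w$. By (D.2), it contains no nonzero vector of the form $(e,0)$.

Let $(e,v)\in\mathcal N$. The vector $\mathbf M_w(e,v)-(e,v)$ lies in $\mathcal N$ and has zero second component, so it vanishes. Thus
$$
\bar M_we+\Lambda_wv=e\qquad\text{for every }\bar F\text{-loop }w. \tag{D.3}
$$

For $x\in\Omega$, take any word $p$ with an interior $\bar F$-trajectory from $\bar x$ to $x$, and put
$$
\xi(x)\doteq\partial_x\bar F^p(\bar x)\,e+\partial_\vartheta F_\vartheta^p(\bar x)\big|_{\bar\vartheta}\,v.
$$
Let $q$ be a return word for $x$ as in (C.1). Applying (D.3) to $pq$ gives
$$
\partial_x\bar F^q(x)\,\xi(x)+\partial_\vartheta F^q_\vartheta(x)\big|_{\bar\vartheta}\,v=e.
$$
Since $\partial_x\bar F^q(x)$ is invertible, $\xi(x)$ does not depend on $p$. Comparing $p$ with $pu$ now gives (3). By Assumption 2 ii), $v=0$, and then $e=0$. Hence $\mathcal N=\{0\}$.

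**Step 4: probing loops.** By Step 3, the linear maps $v\mapsto\Pi\,\mathbf M_w(Sv,v)$ have trivial common kernel. Choose loops one at a time so that each lowers the dimension of the common kernel, repeating a loop if fewer than $r$ are needed. This gives $w_1,\dots,w_r$ with
$$
\max_i\|\Pi\,\mathbf M_{w_i}(Sv,v)\|\ge c\|v\|.
$$

Let $b_i$ be $w_i$ followed by $j_0$ copies of $\bar w_+$, and put $Y_i(\vartheta)\doteq F_\vartheta^{b_i}(y(\vartheta))$. The derivative $Y_i'(\bar\vartheta)v$ is the state component of $\mathbf M_{b_i}(Sv,v)$. For the maximizing $i$, it is the sum of two terms. One lies in the range of $\bar P$ and has norm at least $c(\alpha')^{j_0}\|v\|$. The other has norm at most $C(\beta')^{j_0}\|v\|$.

For two parameters in $\Theta$ that differ by $v$, the forcing in (A.2) over one feedback cycle satisfies $\|g\|_*\le C_2(\|v\|+\bar d)$. The constant $C_2$ does not depend on $j_0$. By (D.2), we can fix $j_0$ so large that every $v\in V$ satisfies, for some $i$,
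$$
\|PY_i'(\bar\vartheta)v\|_*-\|QY_i'(\bar\vartheta)v\|_*\ge(2KC_2+3)\|v\|. \tag{D.4}
$$

**Step 5: the probes.** Given $H$, put $j_\pm=\lceil H/|\log\alpha_\pm|\rceil$. Probe $i$ starts within $\kappa$ of $x_\circ$. It applies $j_-$ copies of $\bar w_-$, then $b_i$, then $j_+$ feedback cycles.

After the first part, the state is within $C(e^{-H}+\bar d)$ of $y(\vartheta)$. Suppose that $\vartheta\in\Theta$ lies within a small radius $\rho(\bar\vartheta)<\omega_{\min}$ of $\bar\vartheta$, that $H$ is large and that $\bar d$ is small. Then the trajectory under $b_i$ is safe and ends within $\kappa$ of $x_\circ$. Its endpoint is within $C(e^{-H}+\bar d)$ of $Y_i(\vartheta)$. The feedback cycles are safe and end within $\kappa$ of $x_\circ$, so the next probe can start.

Let two such parameters $\vartheta,\vartheta'$ be compatible with the same record, and put $v=\vartheta-\vartheta'\in V$. Each explanation of the record is itself an admissible run of the experiment. The preceding estimates therefore apply to both, and the two runs have the same inputs.

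Choose $i$ by (D.4). If $\rho(\bar\vartheta)$ is small enough, the state difference $e_0$ after $b_i$ satisfies
$$
\|e_0-Y_i'(\bar\vartheta)v\|_*\le\tfrac12\|v\|+C_3(e^{-H}+\bar d),\qquad C_3\ge1.
$$
Suppose that $\|v\|\ge2C_3(e^{-H}+\bar d)$. Then the right side is at most $\|v\|$, and the forcing per cycle is at most $2C_2\|v\|$. By (D.4),
$$
\|Pe_0\|_*\ge\|Qe_0\|_*+(2KC_2+1)\|v\|.
$$
Lemma 3 shows that the difference after $j_+$ cycles has $*$-norm at least $e^H\|v\|$. But both states are then within $\kappa$ of $x_\circ$, so $\|v\|\le Ce^{-H}$. In all cases,
$$
\|\vartheta-\vartheta'\|\le C(e^{-H}+\bar d). \tag{D.5}
$$

**Step 6: assembly.** Cover $\Theta$ by finitely many open balls with centers $\bar\vartheta$ and radii $\rho(\bar\vartheta)/2$. Apply Step 1 with the smallest of these radii. Choose $\bar d_0\le\nu_N$ small enough for Step 5 at every center.

After round $N$, reset. Select the first ball in the list that contains a parameter compatible with the record for the disturbance bound $\nu_N$. Every compatible parameter lies within $\rho(\bar\vartheta)$ of the center of this ball, and so has the true support. Run the $r$ probes for this center, and hold $u_\circ$ for any remaining time.

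By (D.1), the localization and the probes take at most $rH/(\Gamma-\varepsilon)+C_4$ steps. Taking $H=(\Gamma-\varepsilon)(T-C_4)/r$ in (D.5) gives (4) for all large $T$. ∎

## Appendix E. Proof of Theorem 4

We count the records that an experiment can distinguish. In the single-mode case, we also subtract the information spent on the initial state.

**Step 1: constants.** Fix $\varepsilon'>0$ and put $\lambda_0=\max(\lambda_+,0)$. For every large $L$, all $\Phi\in\mathcal J_L$ satisfy
$$
\sum_i\log^+\sigma_i(\Phi)<(\lambda_\Sigma+\varepsilon')L,\qquad
-(\lambda_-+\varepsilon')L<\log\|\Phi\|<(\lambda_0+\varepsilon')L. \tag{E.1}
$$
Once $L$ is fixed, compactness gives (E.1) along safe trajectories of every $F\in\mathcal B_\delta$, for small $\delta$. The constant $C_0\ge1$ below does not depend on $L$ or on the dictionary. We take $L$ large enough that $2\log C_0\le\varepsilon'L$, and then choose $\delta_0$.

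In the single-mode case we need two further facts.

First, $\sigma_1\sigma_2$ is submultiplicative. So for small $\delta$, the Jacobians $\Phi$ along safe trajectories have $\sigma_i(\Phi)\le1$ for $i\ge2$.

Second, compactness gives a closed cone $\mathcal K'$ with $\mathcal K'\setminus\{0\}\subset\operatorname{int}\mathcal K$ such that every matrix close to a safe nominal Jacobian maps $\mathcal K$ into $\mathcal K'$ or into $-\mathcal K'$. Any product $\Phi'$ of such matrices satisfies
$$
\|\Phi'e\|\ge c_1\|\Phi'\|\,\|e\|\qquad\text{for }e\in\pm\mathcal K', \tag{E.2}
$$
where $c_1>0$ depends only on the cones. To see this, assume $\Phi'\mathcal K\subset\mathcal K$, changing the sign if necessary. Take a linear functional $l$ with $l(y)\ge\|y\|$ on $\mathcal K$. There is $c>0$ such that $e\pm cy\in\mathcal K$ for all unit vectors $e\in\mathcal K'$ and $y\in\mathbb R^n$. Then
$$
2c\|\Phi'y\|\le\|\Phi'(e+cy)\|+\|\Phi'(e-cy)\|\le2\,l(\Phi'e),
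$$
which proves (E.2).

**Step 2: change of noise variables.** Tile $\mathbb R^n$ by half-open cubes of side $\rho$. Partition the parameter ball into finitely many Borel cells of diameter at most $\rho'$. We take $\rho$ small and then $\rho'$ much smaller, both independent of $T$ and of the experiment.

It suffices to bound the contribution to (5) of the pairs $(\vartheta,x_0)$ in one parameter cell and one initial cube. Fix $\bar\vartheta$ in that cell.

For a run of the experiment, define an auxiliary state $\tilde x_k$. At times $jL$ it is the center of the cube containing $x_{jL}$. Between these times it follows $F_{\bar\vartheta}$ with the actual inputs. Put
$$
\zeta_k\doteq z_k-h(\tilde x_k)=\eta_k+h(x_k)-h(\tilde x_k).
$$
For a fixed pair, $\zeta_k-\eta_k$ depends only on $\eta_0,\dots,\eta_{k-1}$. So $\eta\mapsto\zeta$ is a triangular, volume-preserving bijection.

Call a pair *valid for $\zeta$* if the corresponding noise satisfies $\|\eta_k\|\le\mu$ for all $k$. Its trajectory is then safe. Moreover $\|\zeta_k-\eta_k\|<\rho''$, where $\rho''\to0$ as $\rho,\rho'\to0$.

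Let $p$ be the noise density and put $p^*(\zeta)=\sup_{\|a\|<\rho''}p(\zeta-a)$. By dominated convergence, we may assume $\int p^*\le e^{\varepsilon'}$. Let $\mathcal G_\zeta$ be the set of valid pairs whose run ends with $\|\widehat\vartheta-\vartheta\|\le\varrho$. By Fubini's theorem, the contribution to (5) is at most
$$
C\int\operatorname{vol}(\mathcal G_\zeta)\prod_{k=0}^Tp^*(\zeta_k)\,d\zeta\ \le\ Ce^{\varepsilon'T}\sup_\zeta\operatorname{vol}(\mathcal G_\zeta). \tag{E.3}
$$

**Step 3: counting itineraries.** Fix $\zeta$ and put $B=\lfloor T/L\rfloor$. The *itinerary* of a valid pair is the sequence of cubes containing $x_0,x_L,\dots,x_{BL}$.

Since $z_k=h(\tilde x_k)+\zeta_k$, the cubes up to time $jL$ determine all outputs and inputs before time $(j+1)L$. In particular, the itinerary determines $\widehat\vartheta$.

For each prefix of an itinerary ending at time $jL$, with $j<B$, choose one valid pair with that prefix. Let $\Phi_j$ be its Jacobian over $[jL,(j+1)L]$. This matrix satisfies (E.1).

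Any other valid pair with this prefix receives the same inputs on that block. For small $\rho$ and $\rho'$, its final state lies within $\rho$ of a fixed translate of $\Phi_j[-\rho,\rho]^n$. The prefix therefore has at most $C_0\prod_i\max(1,\sigma_i(\Phi_j))$ extensions by one cube. Put
$$
G_+\doteq\sum_{j<B}\sum_i\log^+\sigma_i(\Phi_j).
$$
Induction over the tree of prefixes gives
$$
\sum_{\text{itineraries}}C_0^{-B}e^{-G_+}\le1. \tag{E.4}
$$

For a given itinerary, the parameters within $\varrho$ of $\widehat\vartheta$ have $r$-dimensional volume at most $C\varrho^r$. The initial states have bounded volume. By (E.4) and (E.1),
$$
\operatorname{vol}(\mathcal G_\zeta)\le C\varrho^r\,C_0^B\max e^{G_+}\le C\varrho^re^{(\lambda_\Sigma+2\varepsilon')T}.
$$
Together with (E.3), and for $3\varepsilon'\le\varepsilon$, this proves (5) when $\Gamma^*=\lambda_\Sigma$.

**Step 4: the single-mode case.** Now $G_+=\sum_j\log^+\|\Phi_j\|$. Put $G_-\doteq\sum_j\log^-\|\Phi_j\|$.

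Fix an itinerary and a parameter $\vartheta$. Let $\mathcal I$ be the set of $x_0$ for which $(\vartheta,x_0)$ is valid and has that itinerary. Take two points of $\mathcal I$ on a line parallel to a fixed nonzero vector of $\mathcal K'$.

Their trajectories have the same inputs and remain close, so by (A.1) their difference stays in $\pm\mathcal K'$. Over block $j$, it is multiplied by a product of mean Jacobians whose norm is at least $\|\Phi_j\|/2$, for small $\rho$. By (E.2), the norm of the difference is multiplied by at least $\|\Phi_j\|/C_0$.

At time $BL$ the two states lie in the same cube. Every such line therefore meets $\mathcal I$ in a set of diameter at most $CC_0^Be^{G_--G_+}$. Since $\mathcal I$ is also bounded, Fubini's theorem gives
$$
\operatorname{vol}(\mathcal I)\le CC_0^B\min(1,e^{G_--G_+})=CC_0^B\,e^{-G_+}e^{\min(G_+,G_-)}.
$$
Integrating over $\vartheta$ and summing with (E.4), we obtain
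$$
\operatorname{vol}(\mathcal G_\zeta)\le C\varrho^r\,C_0^{2B}\max e^{\min(G_+,G_-)}. \tag{E.5}
$$

Each block contributes to at most one of $G_+$ and $G_-$. By (E.1),
$$
\frac{G_+}{\lambda_0+\varepsilon'}+\frac{G_-}{\lambda_-+\varepsilon'}\le T,
\qquad\text{so}\qquad
\min(G_+,G_-)\le T\Big(\frac1{\lambda_0+\varepsilon'}+\frac1{\lambda_-+\varepsilon'}\Big)^{-1}.
$$
The coefficient of $T$ tends to $\Gamma$ as $\varepsilon'\to0$. Since $C_0^{2B}\le e^{\varepsilon'T}$, inequalities (E.3) and (E.5) give (5) with $\Gamma^*=\Gamma$, for small $\varepsilon'$.

Finally, suppose that an experiment and an estimator have worst-case error at most $\varrho$. With uniformly distributed noise, the probability in (5) equals one. Hence $\varrho\ge c\,e^{-(\Gamma^*+\varepsilon)T/r}$, which is the bound on $R_T$. ∎
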